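# Sharp drift rates for doubly and multiply robust estimators of the g-functional

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotnitzky, Robins and Babino (2017) expanded the drift, or conditional bias, of cross-fit doubly robust (DR) and multiply robust (MR) estimators of the longitudinal g-formula. They conjectured its rate when the nuisance functions are fitted by series. We find the exact worst-case order of both drifts, for any fixed number of time points and any series dimensions up to $n/\log^2 n$. The conjectured DR bound is true when the smoothness is known. The conjectured MR bound is false, both with known smoothness and with cross-validation: reuse of the training sample couples each propensity error to the regression errors at later times. A leverage correction removes this coupling.

Suppose that the propensity at time $k$ is estimated at rate $n^{-b_k}$, and that the regression at time $k$ has smoothness-to-dimension ratio $\gamma_k$. The corrected estimator has rate exponent $\min\{1/2,\min_k(b_k+\gamma_k)\}$, whereas product-rate theory gives $\gamma_k/(1+2\gamma_k)$ in place of $\gamma_k$. We prove that no estimator has a larger exponent under these assumptions.

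## 1 Introduction

This paper determines how large the bias of cross-fit estimators of the g-formula (Robins, 1986) can be when the iterated regressions are fitted by least squares. The question was raised by Rotnitzky, Robins and Babino (2017), henceforth RRB.

The error of a cross-fit estimator is a centered average plus a drift $D$. For $K$ time points and linear regression methods, Theorem 1 of RRB writes the DR drift as a sum of $K(K+1)/2$ terms and the MR drift as a sum of $2^K-1$ terms. The MR expansion does not by itself give a rate, because its pseudo-outcomes are built from the observations on which they are then regressed.

Let $s_k$ and $r_k$ be the optimal rates for the propensity and the regression at time $k$. For series estimators and $K=3$, RRB conjectured bounds that amount to
$$
D_{DR}=O_p\Big(\max_{j\le k}s_jr_k\Big),\qquad D_{MR}=O_p\Big(\max_k s_kr_k\Big).\tag{1}
$$
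Their Result 1 is the conjecture for known smoothness. Their Result 2 is the conjecture for cross-validated series dimensions.

Our main theorem replaces (1) by a sharp statement. Let the propensities be fitted by any method, with errors $s_k$. Let the $k$th regression have $m_k$ terms and approximation error $a_k$. Apart from a term of order $n^{-1/2}\max_k s_k$, the worst-case drift has exact order
$$
\max_k\ a_k\Big(s_k+\lambda_k\max_{j<k}s_j\Big),\qquad
\lambda_k=\begin{cases}1&\text{for DR},\\ m_k/n&\text{for MR},\\ 0&\text{for LMR}.\end{cases}\tag{2}
$$
Here LMR is a leverage-corrected MR estimator, defined in Section 3. It uses the same training sample and the same number of regressions as MR.

Formula (2) has three consequences.

- The sampling error $\sqrt{m_k/n}$ of the regressions does not enter. Undersmoothing therefore improves on the product rates in (1).
- MR attenuates the cross-time terms of DR but does not remove them. We give a single law for which (1) predicts an MR drift of $o_p(n^{-1/2})$, while the drift has order $n^{-2/5}$.
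- LMR with $m_k\asymp n/\log^2n$ attains the minimax exponent when the regressions are Hölder smooth and only the accuracy of the propensity fits is known.

Sequentially doubly robust estimation was also developed by Luedtke et al. (2017), and extended by Díaz et al. (2023) and Bradic et al. (2024). Their guarantees involve products of nuisance estimation errors. At one time point such products cannot be improved if nothing but the error rates is known (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). Bonvini et al. (2024) study one-time-point models that combine rate information with smoothness.

Several of our ingredients are known for $K=1$. The gains from undersmoothing and sample splitting were established by Newey and Robins (2018), McGrath and Mukherjee (2022) and McClean et al. (2024). Newey and Robins (2018) and Lei and Ding (2021) analyze the bias from evaluating a regression at its own observations. Wu and Gagnon-Bartsch (2018) use leave-one-out adjustment. Our forward recursion is a finite-sample relative of the recursive Riesz representers of Chernozhukov et al. (2022); see also Rutgers and Singh (2026). To our knowledge, the sharp order (2) for $K\ge2$, the failure of (1), and the longitudinal minimax exponent are new.

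Higher-order influence functions give another route to small bias. Robins et al. (2016) treat monotone missing data with smooth propensities and densities, and Liu et al. (2017) remove density smoothness at one time point. When the propensities are themselves smooth, such estimators can be faster than ours. Our optimality claim concerns the setting of RRB's Theorem 1, where the propensity fits are arbitrary.

Section 2 fixes notation and Section 3 defines the estimators. Section 4 states the results. Proofs are in the Appendix.

## 2 The model and the parameter of interest

We observe independent copies of $Z=(L_1,A_1,\dots,L_K,A_K,Y)$, with $K$ fixed and $|Y|\le1$. Put $H_k=(\bar L_k,\bar A_{k-1})$ and $X_k=(H_k,A_k)$.

Let $h_k$ be the conditional density of $A_k$ given $H_k$. A known regime, possibly random, assigns treatment with a density $h_k^*$ that vanishes wherever $h_k$ does. Write $\rho_k=h_k^*/h_k$ and, for a function $f$ of $X_k$,
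$$
f^*(H_k)=\int f(H_k,a)\,h_k^*(a\mid H_k)\,d\mu_k(a)=E(\rho_kf\mid H_k).
$$
The iterated regressions, their increments and the g-functional are
$$
\eta_{K+1}^*=Y,\qquad \eta_k=E(\eta_{k+1}^*\mid X_k),\qquad \Delta_k=\eta_{k+1}^*-\eta_k,\qquad \theta=E\eta_1^*.
$$

The data are divided into a fixed number of equal folds. Each fold serves in turn as the validation sample, and the other $n$ observations form the training sample. We write $\mathbb P_n$ for the training average and $P$ for integration over a new observation with all fits held fixed. The corresponding $L_2$ norms are $\|\cdot\|_n$ and $\|\cdot\|$. For vectors $|\cdot|$ is the Euclidean norm, and for matrices $\|\cdot\|$ is the operator norm.

Let $\mathcal F_k=\sigma(X_{k,1},\dots,X_{k,n})$. Except in Theorem 4, the law may change with $n$, so our order statements are uniform. Constants $c,C$ do not depend on $n$.

## 3 Three cross-fit estimators

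A *linear smoother* at time $k$ is an $\mathcal F_k$-measurable linear map $\Pi_k$ from response vectors in $\mathbb R^n$ to functions of $X_k$. The main example is least squares on a vector $\phi_k(X_k)$ of $m_k$ functions:
$$
\Pi_kv=\phi_k^T\hat G_k^{-1}\mathbb P_n[\phi_kv],\qquad \hat G_k=\mathbb P_n[\phi_k\phi_k^T].
$$
A fit is set to zero if its Gram matrix is singular.

**Algorithm 1.**

**a)** For each $k$, compute $\hat h_k$ from $X_{k,1},\dots,X_{k,n}$ by any method, or take it as given. Put $\hat\rho_k=h_k^*/\hat h_k$.

**b)** On the training sample set $R_{K+1}=Y$. Given $\mathcal F_k$-measurable vectors $\tau_k\in\mathbb R^n$, compute for $k=K,\dots,1$
$$
\hat\eta_k=\Pi_kR_{k+1},\qquad R_k=\tau_k(R_{k+1}-\hat\eta_k)+\hat\eta_k^*.
$$

**c)** Set $Q_{K+1}=Y$ and $Q_k=\hat\rho_k(Q_{k+1}-\hat\eta_k)+\hat\eta_k^*$. Average $Q_1$ over the validation sample, and then over folds, to obtain $\hat\theta$.

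The drift of one split is $D=PQ_1-\theta$. The choices $\tau_k=0$ and $\tau_k=\hat\rho_k$ give the DR and MR estimators of Algorithm 6 in RRB.

For least squares we define LMR by
$$
\tau_k=\frac{\hat\rho_k-\kappa_k^*}{1-\kappa_k},\qquad
\kappa_k=\frac{\phi_k^T\hat G_k^{-1}\phi_k}{n},\qquad
\kappa_k^*=\frac{\phi_k^{*T}\hat G_k^{-1}\phi_k}{n},\tag{3}
$$
evaluated at each training observation. This is equivalent to forming $R_{k,i}$ from the regression that omits row $i$, with the other rows' responses left unchanged.

## 4 Analysis of the drifts

### 4.1 Arbitrary linear smoothers

For a linear functional $\ell$, define $\Pi_k^T\ell\in\mathbb R^n$ by $\mathbb P_n[(\Pi_k^T\ell)v]=\ell(\Pi_kv)$. Put
$$
u_k=\hat\rho_1\cdots\hat\rho_{k-1}(\rho_k-\hat\rho_k),\qquad B_k=\Pi_k\eta_k-\eta_k.
$$
Thus $B_k$ is the error of the smoother on noiseless responses. Starting from $\omega_0=0$, define
$$
\ell_k(f)=P[u_kf]+\mathbb P_n[\omega_{k-1}(f^*-\tau_kf)],\qquad
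\omega_k=\tau_k\omega_{k-1}+\Pi_k^T\ell_k.\tag{4}
$$

**Theorem 1.** For any linear smoothers and any $\tau_k$ in Algorithm 1, provided the integrals exist,
$$
D=\sum_{k=1}^K\ell_k(B_k)+\sum_{k=1}^K\mathbb P_n[\omega_k\Delta_k].\tag{5}
$$
Given $\mathcal F_k$, the term $\mathbb P_n[\omega_k\Delta_k]$ has mean zero and variance at most $4\|\omega_k\|_n^2/n$.

RRB propagate regression errors backward in time, while (4) propagates weights forward. Since $\omega_k$ uses no data recorded after $A_k$, the second sum in (5) is centered even though the pseudo-outcomes are dependent. Only $K$ bias terms remain.

### 4.2 Series estimators

From now on $\Pi_k$ is least squares. Let $G_k=P[\phi_k\phi_k^T]$, and let $e_k=\eta_k-\phi_k^T\beta_k$ be the population least squares residual. For numbers $s_k,a_k\le1$ we assume the following.

**(C1)** $\rho_k\le C$, and $\hat\rho_k\le C$ with probability tending to one. Also $\|\hat\rho_k-\rho_k\|+\|\hat\rho_k-\rho_k\|_n=O_p(s_k)$.

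**(C2)** $m_k\le n/\log^2n$, $\sup|\phi_k|^2\le Cm_k$, and the eigenvalues of $G_k$ lie in $[1/C,C]$.

**(C3)** $\|e_k\|_\infty\le Ca_k$ and $\Pr(\|B_k\|_\infty>Ca_k)=o(1/n)$.

For lower bounds we need a specific model. Let treatments be binary and let the regime be "always treat". Suppose $\bar L_k\in[0,1]^{d_k}$, with $1\le d_1<\dots<d_K$. Fix $\nu_k>0$, $b_k\in(0,1/2]$ and a sufficiently large $C_0$, and put $\gamma_k=\nu_k/d_k$.

Let $\mathcal M_n$ be the set of pairs $(P,\hat h)$, with $\hat h$ nonrandom, such that for every $k$:

- the conditional density of $L_k$ given the past lies in $[1/C_0,C_0]$, and $h_k\ge1/C_0$;
- for each treatment history, $\eta_k$ lies in the Hölder ball of exponent $\nu_k$ and radius $C_0$;
- $\|\hat h_k-h_k\|_\infty\le s_k=n^{-b_k}$.

Call a series *regular* if $\phi_k$ consists of the products of the $2^k$ treatment-history indicators with a vector $\varphi_k(\bar L_k)$ that has the following properties. It is orthonormal under Lebesgue measure, $|\varphi_k|^2\le Cm_k$, its span contains the affine functions, and (C3) holds on $\mathcal M_n$ with $a_k=m_k^{-\gamma_k}$.

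Piecewise polynomials of degree at least $\max(1,\nu_k)$ on dyadic cubes are regular; see Section 6.2. The sup-norm stability behind (C3) is studied for splines and wavelets by Huang (2003) and Chen and Christensen (2015).

Put $S_k=\max_{j\le k}s_j$ and $S_0=0$. With $\lambda_k$ as in (2), let
$$
\Lambda=\max_k a_k(s_k+\lambda_kS_{k-1}).
$$

**Theorem 2.** The following statements hold for each of DR, MR and LMR.

1. Under (C1)–(C3), for any regime and any treatment spaces,
$$D=O_p(\Lambda+S_Kn^{-1/2}).$$
2. Under the same conditions, $\hat\theta-\theta$ is the average drift over folds plus $O_p(n^{-1/2})$. If also $S_K\to0$, $\max_ka_k\to0$ and $\Lambda=o(n^{-1/2})$, then $\hat\theta$ is asymptotically linear with the nonparametric efficient influence function
$$\eta_1^*-\theta+\sum_k\rho_1\cdots\rho_k\Delta_k.$$
3. For every regular series and all dimension sequences $m_k\le n/\log^2n$, there are pairs in $\mathcal M_n$ and nonrandom numbers $D_n^0$ with $|D_n^0|\ge c\Lambda$ such that
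$$D=D_n^0\{1+o_p(1)\}+O_p(S_Kn^{-1/2}).$$

When $K=2$, all three drifts contain $s_1a_1+s_2a_2$. DR has the additional term $s_1a_2$, and MR has the additional term $s_1a_2m_2/n$. LMR has no additional term.

**Remark 1.** In their appendix, RRB propose a two-layer algorithm that fits each time point on a separate block of the training sample. Our proof also gives part 1 with $\lambda_k=0$ for that algorithm. LMR reaches the same bound with every regression fitted on the whole training sample.

### 4.3 Optimal tuning and the minimax exponent

The *exponent* of an estimator is the supremum of the numbers $r$ such that $\hat\theta-\theta=O_p(n^{-r})$ along every sequence in $\mathcal M_n$. The estimator may use $\hat h$. Write $\underline b_k=\min_{j\le k}b_j$.

**Theorem 3.** Take a family of regular series whose available dimensions form a geometric sequence.

1. The largest exponent attainable by a choice of nonrandom dimensions $m_k\le n/\log^2n$ is $\min\{1/2,\sigma_1,\dots,\sigma_K\}$, with $\sigma_k$ as in the table. If every $\sigma_k>1/2$, the listed choice gives an asymptotically linear, efficient estimator.

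| Estimator | $\sigma_k$ | Order of $m_k$ |
|---|---|---|
| DR | $b_k+\gamma_k-(b_k-\underline b_k)$ | $n/\log^2n$ |
| MR | $b_k+\gamma_k-\gamma_k(b_k-\underline b_k)$ | $n^{1-b_k+\underline b_k}/\log^2n$ |
| LMR | $b_k+\gamma_k$ | $n/\log^2n$ |

2. For every estimator $\tilde\theta$ and all large $n$,
$$
\sup_{\mathcal M_n}\Pr\Big\{|\tilde\theta-\theta|\ge c\Big(n^{-1/2}+e^{-C\sqrt{\log n}}\max_kn^{-b_k-\gamma_k}\Big)\Big\}\ge\frac14.
$$

Thus LMR attains the minimax exponent, with dimensions that depend on neither $b_k$ nor $\gamma_k$. The exponent is exact. When $\min_k(b_k+\gamma_k)\le1/2$, our upper and lower bounds may still differ by a subpolynomial factor.

For example, take $K=2$, $(b_1,b_2)=(0.1,0.45)$ and $(\gamma_1,\gamma_2)=(3,0.06)$. Both same-time products $s_kr_k$ are $o(n^{-1/2})$. Yet the best exponent is $0.16$ for DR and $0.489$ for MR. Of the three estimators, only LMR is uniformly root-$n$ consistent.

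### 4.4 The conjectures of RRB

RRB take $m_k\asymp n^{1/(1+2\gamma_k)}$, so that $a_k\asymp r_k$ and $m_k/n\asymp r_k^2$. Since $r_k\ge n^{-1/2}$, Theorem 2 gives, under (C1)–(C3),
$$
D_{DR}=O_p\Big(\max_{j\le k}s_jr_k\Big),\qquad
D_{MR}=O_p\Big(\max_ks_kr_k+\max_{j<k}s_jr_k^3\Big).
$$
This proves the DR half of their Result 1 for every $K$. It also proves the MR half when $\gamma_k\ge1/4$ for all $k\ge2$, because then $r_k^3\le n^{-1/2}$.

Part 3 of Theorem 2 uses unfavorable propensity fits. To refute the conjecture itself we need the logistic series fits that RRB specify, and one fixed law.

Let
$$
w_\nu(x)=c_\nu\sum_{j\ge0}2^{-j\nu}\cos(2\pi2^jx),\qquad 0<\nu<1,
$$
be the Weierstrass function of Hölder exponent $\nu$, with $c_\nu>0$ chosen so that $|w_\nu|\le1/6$. Take $K=3$, scalar covariates in $[0,1]$, the regime "always treat", and the following law.

- $\Pr(A_1=1)=1/2$. Given $A_1=1$, $L_1$ is uniform. Given $A_1=0$, it has density $1+w_{1/18}$.
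- $L_2$ is uniform and $A_2,A_3$ are fair coins, each independent of its past.
- Given its past, $L_3$ has density $1+3w_{1/4}(L_2)(2x-1)$. The outcome is $Y=2L_3-1$.

Then $h_1(1\mid L_1)=1/\{2+w_{1/18}(L_1)\}$, $\eta_1=0$, $\eta_2=w_{1/4}(L_2)$ and $\eta_3=Y$. The smoothness assumptions of RRB hold with smoothness-to-dimension ratio $1/18$ for $h_1$, $1/8$ for $\eta_2$, and $5$ for the other four functions. Their conjectured MR bound is then $O_p(n^{-1/20-5/11})=o_p(n^{-1/2})$.

Fit the propensities by logistic regression and the $\eta_k$ by least squares, separately for each treatment history. Use piecewise polynomials on dyadic cubes, of total degree $0$ for $h_1$, $1$ for $\eta_2$, and $15$ otherwise. These bases have the optimal approximation rates for the stated exponents.

**Theorem 4.** Under this law, suppose that either

1. the dimensions have the orders $n^{1/(1+2\gamma)}$ prescribed in Result 1 of RRB; or
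2. they are chosen by $V$-fold cross-validation with squared-error loss, as in their Result 2, with $V$ fixed, among the dyadic levels having at most $n/\log^2n$ terms.

Then, with probability tending to one,
$$
cn^{-2/5}\le D_{MR}\le Cn^{-2/5}.
$$
Hence the MR assertions of both conjectures are false.

## 6 Appendix

### 6.1 Proof of Theorem 1

Step (b) of Algorithm 1 gives
$$
R_k-\eta_k^*=\tau_k(R_{k+1}-\eta_k)+(\hat\eta_k-\eta_k)^*-\tau_k(\hat\eta_k-\eta_k).\tag{6}
$$
The same identity holds for $Q_k$, with $\hat\rho_k$ in place of $\tau_k$. Multiply that version by $\hat\rho_1\cdots\hat\rho_{k-1}$, integrate and sum over $k$. Since $E(\Delta_k\mid X_k)=0$, we obtain
$$
D=\sum_kP[u_k(\hat\eta_k-\eta_k)],
$$
which is Lemma 2(i) of RRB.

Put $t_k=\mathbb P_n[\omega_{k-1}(R_k-\eta_k^*)]$, so that $t_1=t_{K+1}=0$. By linearity, $\hat\eta_k-\eta_k=B_k+\Pi_k(R_{k+1}-\eta_k)$. Equations (4) and (6) now give
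$$
\begin{aligned}
P[u_k(\hat\eta_k-\eta_k)]+t_k
&=\ell_k(\hat\eta_k-\eta_k)+\mathbb P_n[\tau_k\omega_{k-1}(R_{k+1}-\eta_k)]\\
&=\ell_k(B_k)+\mathbb P_n[\omega_k(R_{k+1}-\eta_k)]\\
&=\ell_k(B_k)+\mathbb P_n[\omega_k\Delta_k]+t_{k+1}.
\end{aligned}
$$
Summation proves (5). By induction $\omega_k$ is $\mathcal F_k$-measurable. Given $\mathcal F_k$, the $\Delta_{k,i}$ are independent, centered and bounded by 2. ∎

### 6.2 Preliminary bounds

We use the following consequence of the matrix Bernstein inequality (Tropp, 2012). Let $\Xi_i$ be i.i.d. positive semidefinite $m\times m$ matrices with $\|\Xi_i\|\le Cm$, $\|E\Xi_i\|\le C$ and $m\log n\le n$. Then, with probability at least $1-n^{-2}$,
$$
\|\mathbb P_n\Xi-E\Xi\|\le C'\sqrt{m\log n/n}.\tag{7}
$$
Under (C1) and (C2) this applies to $\phi_k\phi_k^T$. It also applies to $\phi_k^*\phi_k^{*T}$, because Jensen's inequality gives $P[\phi_k^*\phi_k^{*T}]\preceq P[\rho_k\phi_k\phi_k^T]$.

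Call the resulting event the *Gram event*. On it, $\hat G_k$, $\hat G_k^{-1}$ and $\mathbb P_n[\phi_k^*\phi_k^{*T}]$ have bounded norm. Moreover $\kappa_k$ and $\kappa_k^*$ are $O(m_k/n)$, so $\tau_k$ is bounded whenever $\hat\rho_k$ is.

For piecewise polynomials, least squares acts separately on each cell $I$, that is, on each cube and treatment history. On the Gram event,
$$
\sup_I|\Pi_kf|^2\le Cm_k\mathbb P_n[1_I(\Pi_kf)^2]\le Cm_k\mathbb P_n[1_I]\,\|f\|_\infty^2\le C\|f\|_\infty^2.
$$
The same bound holds for the population projection. Applying both to $\eta_k$ minus its cellwise Taylor polynomial proves (C3) with $a_k=m_k^{-\gamma_k}$.

Next put $\zeta_k=\phi_k^*-\rho_k\phi_k$. Then $E(\zeta_k\mid H_k)=0$ and $|\zeta_k|\le C\sqrt{m_k}$. For every $\mathcal F_{k-1}$-measurable vector $\omega$, second moments give
$$
|\mathbb P_n[\omega\zeta_k]|=O_p\big(\|\omega\|_n\sqrt{m_k/n}\big),\qquad
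|\mathbb P_n[\phi_ke_k]|=O_p\big(a_k\sqrt{m_k/n}\big).\tag{8}
$$
We also have the identity
$$
B_k=-e_k+\phi_k^T\hat G_k^{-1}\mathbb P_n[\phi_ke_k].\tag{9}
$$

**Lemma A.1.** Let $(U_i,V_i)$, $i\le n$, be independent pairs of centered random vectors. Suppose that, for numbers $\omega_i$, $a$ and $m\le n$,
$$
|U_i|\le C|\omega_i|\sqrt m,\qquad |V_i|\le Ca\sqrt m,\qquad \Big\|n^{-1}\sum_iEV_iV_i^T\Big\|\le Ca^2.
$$
Then $(\mathbb P_nU)^T\mathbb P_nV$ has mean $n^{-2}\sum_iEU_i^TV_i$ and variance $O(\|\omega\|_n^2a^2m/n^2)$.

*Proof.* The diagonal terms are independent, and their sum has variance $O(\|\omega\|_n^2a^2m^2/n^3)$. The off-diagonal terms $U_i^TV_j$ are centered. Two of them are uncorrelated unless they have the same unordered index pair. Their sum therefore has variance at most
$$
2n^{-4}\sum_{i\ne j}E(U_i^TV_j)^2\le Cn^{-3}a^2\sum_iE|U_i|^2=O(\|\omega\|_n^2a^2m/n^2).\qquad∎
$$

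### 6.3 Proof of Theorem 2, parts 1 and 2

For least squares, $\Pi_k^T\ell_k=\ell_k(\phi_k)^T\hat G_k^{-1}\phi_k$. On the Gram event, Cauchy–Schwarz gives
$$
\|\Pi_k^T\ell_k\|_n\le C|\ell_k(\phi_k)|\le C(\|u_k\|+\|\omega_{k-1}\|_n).
$$
By induction $\|\omega_k\|_n=O_p(S_k)$. The second sum in (5) is therefore $O_p(S_Kn^{-1/2})$.

It remains to bound $\ell_k(B_k)$. We drop the index $k$ and write $\omega=\omega_{k-1}$.

*DR.* Here $|\ell(B)|\le\|B\|_\infty(\|u\|+\|\omega\|_n)=O_p(a_kS_k)$.

*MR.* Write
$$
\ell(B)=P[uB]+\mathbb P_n[\omega(\rho-\hat\rho)B]+\mathbb P_n[\omega(B^*-\rho B)].\tag{10}
$$
The first two terms are $O_p(s_ka_k)$. Insert (9) into the third. Given all the histories $H_{k,i}$, the average $\mathbb P_n[\omega(e^*-\rho e)]$ is centered with variance $O(\|\omega\|_n^2/n)$. Hence
$$
\ell(B)=\mathbb P_n[\omega\zeta]^T\hat G^{-1}\mathbb P_n[\phi e]+O_p(s_ka_k+S_{k-1}n^{-1/2}).\tag{11}
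$$
By (8), the leading term is $O_p(S_{k-1}a_km_k/n)$.

For the two-layer algorithm of Remark 1, $\omega$ vanishes on the block that determines $B$. The last term of (10) is then centered given the histories and that block's treatments, and is $O_p(S_{k-1}n^{-1/2})$.

*LMR.* Let $B^{(i)}$ and $B^{(ij)}$ be the versions of $B$ computed without row $i$, and without rows $i$ and $j$. The deletion formula for least squares is
$$
B^{(i)}(x)=B(x)+\frac{\phi(x)^T\hat G^{-1}\phi_i}{n(1-\kappa_i)}B(X_i).\tag{12}
$$
Together with (3), it shows that $B^*-\tau B=B^{(i)*}-\hat\rho B^{(i)}$ at observation $i$.

Let $\Omega$ be the intersection of the Gram event with $\{\|B\|_\infty\le Ca\}$. Then $\Pr(\Omega^c)=o(1/n)$. Since $m/n\to0$, formula (12) shows that on $\Omega$ all $B^{(i)}$ and $B^{(ij)}$ are bounded by $2Ca$ for large $n$. Replace any of these functions by zero if its sup norm exceeds $2Ca$. This changes nothing on $\Omega$. As in (10),
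$$
\ell(B)=\frac1n\sum_ig_i+O_p(s_ka_k),\qquad
g_i=\omega_i\{B^{(i)*}(H_i)-\rho(X_i)B^{(i)}(X_i)\}.
$$
Define $g_i^{(j)}$ in the same way from $B^{(ij)}$.

Condition on all the histories $H_i$. Both $g_i$ and $g_i^{(j)}$ have mean zero when integrated over $A_i$ alone, and $g_i^{(j)}$ does not depend on $A_j$. Therefore, for $i\ne j$,
$$
Eg_ig_j=E(g_i-g_i^{(j)})(g_j-g_j^{(i)}).
$$
It follows that
$$
E\Big(\sum_ig_i\Big)^2\le\sum_iE\Big\{g_i^2+\sum_{j\ne i}(g_i-g_i^{(j)})^2\Big\}.
$$
Put $\hat G_{(i)}=\hat G-\phi_i\phi_i^T/n$. On $\Omega$, a second use of the deletion formula gives
$$
\sum_{j\ne i}(g_i-g_i^{(j)})^2\le\frac{C\omega_i^2a^2}{n^2}\sum_{j\ne i}\big(\zeta_i^T\hat G_{(i)}^{-1}\phi_j\big)^2\le C\omega_i^2a^2\frac mn.
$$
Off $\Omega$ the sum is at most $Cn\omega_i^2a^2$, and the conditional probability of $\Omega^c$ is $o_p(1/n)$. Thus $n^{-1}\sum_ig_i=O_p(S_{k-1}a_kn^{-1/2})$. This proves part 1.

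For part 2, write $\hat\eta_k=\phi_k^T\hat\beta_k$, so that
$$
\hat\beta_k-\beta_k=\hat G_k^{-1}\mathbb P_n[\phi_k(R_{k+1}-\eta_k+e_k)].
$$
Iterating (6) gives
$$
R_{k+1}-\eta_k=\sum_{j\ge k}\tau_{k+1}\cdots\tau_j\Delta_j
+\sum_{j>k}\tau_{k+1}\cdots\tau_{j-1}\{(\hat\eta_j-\eta_j)^*-\tau_j(\hat\eta_j-\eta_j)\}.
$$
By conditioning on $\mathcal F_j$, each term of the first sum contributes $O_p(\sqrt{m_k/n})$ to $\hat\beta_k-\beta_k$. The $j$th term of the second sum has empirical norm $O_p(|\hat\beta_j-\beta_j|+a_j)$. Backward induction yields
$$
|\hat\beta_k-\beta_k|+\|\hat\eta_k-\eta_k\|=O_p\Big(\sum_{j\ge k}\big(a_j+\sqrt{m_j/n}\big)\Big).
$$

Let $Q_1^0$ be $Q_1$ at the true nuisance functions, so that $Q_1^0-\theta$ is the stated influence function. The last bound and (C1) show that $\|Q_1-Q_1^0\|=O_p(1)$. This norm is $o_p(1)$ when all $s_k$ and $a_k$ tend to zero. Given the training sample, the validation average of $Q_1-Q_1^0$ has mean $D$ and variance $O(\|Q_1-Q_1^0\|^2/n)$. Averaging over folds proves part 2. ∎

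### 6.4 Proof of Theorem 2, part 3

The next lemma finds, for any basis, a frequency that the basis nearly misses.

**Lemma A.2.** Let $\varphi$ be an orthonormal vector of $m$ functions on $[0,1]^d$. Suppose that $|\varphi|^2\le Cm$ and that its span contains the constants. There is a vector $\xi$ of positive integers, each $O(m^{1/d})$, with the following property.

Put $g(x)=\cos(2\pi\xi^Tx)$, $h=(2+g)/4$ and $G_h=\int h\varphi\varphi^T$. Let $e$ be the residual of $g$ on $\varphi$ in $L_2(h\,dx)$. Then
$$
\int e\le-\frac18,\qquad \int(1-h)\,\varphi^TG_h^{-1}\varphi\;e\le-\frac m4.
$$

*Proof.* Fix a small $\delta>0$ and put $T=\lceil(m/\delta^2)^{1/d}\rceil$. Let $g_2(x)=\cos(4\pi\xi^Tx)$. As $\xi$ ranges over $\{1,\dots,T\}^d$, the functions $\sqrt2g$ are orthonormal, and so are the functions $\sqrt2g_2$. By Bessel's inequality, the average over $\xi$ of
$$
\sum_{f\in\{g,g_2\}}\Big\{\Big|\int f\varphi\Big|^2+\frac1m\Big\|\int f\varphi\varphi^T\Big\|_F^2\Big\}
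$$
is at most $T^{-d}\big(m+m^{-1}\int|\varphi|^4\big)=O(\delta^2)$, where $\|\cdot\|_F$ is the Frobenius norm. Choose a $\xi$ at which the expression does not exceed its average.

Direct calculation gives
$$
h(g-\tfrac14)=\frac{7g+2g_2}{16},\qquad (1-h)(g-\tfrac14)=\frac{9g-2g_2-4}{16}.
$$
Since $G_h\succeq I/4$, the first identity shows that the projection of $g-1/4$ has $L_2$ norm $O(\delta)$. Hence $e=g-1/4+O(\delta)$ in $L_2$, and $\int e=-1/4+O(\delta)$.

Next, $G_h=I/2+\frac14\int g\varphi\varphi^T$, so $\|G_h^{-1}-2I\|_F=O(\delta\sqrt m)$. Diagonalizing this matrix and using orthonormality gives
$$
\int\big|\varphi^T(G_h^{-1}-2I)\varphi\big|\le\sqrt m\,\|G_h^{-1}-2I\|_F=O(\delta m).
$$
Taking traces shows that $\int g|\varphi|^2$ and $\int g_2|\varphi|^2$ are $O(\delta m)$. Since also $\varphi^TG_h^{-1}\varphi\le Cm$, we obtain
$$
\int(1-h)\varphi^TG_h^{-1}\varphi\,e=2\int(1-h)(g-\tfrac14)|\varphi|^2+O(\delta m)=-\frac m2+O(\delta m).
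$$
Choose $\delta$ small enough. ∎

For each $n$ choose the pair $j\le k$ that gives the largest of the terms $s_ka_k$ (for $j=k$) and $\lambda_ks_ja_k$ (for $j<k$). There are finitely many pairs, so we may treat the pair as fixed. Apply Lemma A.2 to $\varphi_k$, and let $\alpha=cm_k^{-\gamma_k}$ with $c$ small.

*The law.* Let $A_k=1$ with probability $h(\bar L_k)$, and let all other treatments be fair coins. Given $X_k$, let $Y$ have density $\{1+3\alpha g(\bar L_k)y\}/2$ on $[-1,1]$. If $k<K$, record $(Y+1)/2$ as the first coordinate of $L_{k+1}$. All other covariate coordinates are independent uniforms.

Then $\eta_k=\alpha g$, which lies in the Hölder ball. Also $\eta_i=0$ for $i<k$, and $\eta_i=Y$ is affine for $i>k$. Hence $B_i=0$ for $i\ne k$, and
$$
D=\ell_k(B_k)+O_p(S_Kn^{-1/2}).
$$

*The propensity fits.* Put $s=s_j$ and $\hat h_j(1\mid\cdot)=h_j(1\mid\cdot)/(1-s)$. Let all other fits be exact. The pair belongs to $\mathcal M_n$ for large $n$. With $W_i=\rho_1\cdots\rho_i$, we have $u_j=sW_j$, while $u_i=0$ for $i\ne j$ and $\omega_i=0$ for $i<j$.

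*Case $j=k$.* For all three estimators, (8) and (9) give
$$
\ell_k(B_k)=sP[W_kB_k]=-s\alpha\int e+o_p(s\alpha).
$$
By Lemma A.2 the leading term is at least $s\alpha/8$.

*Case $j<k$.* Only DR and MR need to be considered. We claim that
$$
\|\omega_i-sW_i\|_n=o_p(s),\qquad j\le i<k.\tag{13}
$$
For these $i$, the function $W_i=2^iA_1\cdots A_i$ has the form $v_i^T\phi_i$ with $|v_i|$ bounded. At $i=j$ we have $\omega_j=sv_j^TG_j\hat G_j^{-1}\phi_j$, and (7) gives the claim.

For $j<i<k$, equations (4) and (8) show that $\omega_i$ equals $\rho_i\omega_{i-1}$ for MR and $\Pi_i(\rho_i\omega_{i-1})$ for DR, up to an error of empirical norm $O_p(s\sqrt{m_i/n})$. Since $\Pi_i$ is a contraction in $\|\cdot\|_n$ and fixes $W_i$, (13) follows by induction.

For DR, (8), (9) and (13) give
$$
\ell_k(B_k)=\mathbb P_n[\omega_{k-1}B_k^*]=-s\alpha\int e+o_p(s\alpha).
$$

For MR, use (11), in which the term $s_ka_k$ is absent because $\hat\rho_k=\rho_k$. By (7), (8) and (13), replacing $\omega_{k-1}$ by $sW_{k-1}$ and $\hat G_k$ by $G_k$ costs $o_p(s\alpha m_k/n)$. Lemma A.1 then gives
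$$
\ell_k(B_k)=\frac snP[W_{k-1}\zeta_k^TG_k^{-1}\phi_ke_k]+o_p(s\alpha m_k/n)+O_p(sn^{-1/2}).
$$
The matrix $G_k$ is block diagonal, and only the history $\bar A_k=(1,\dots,1)$ contributes. Its block is $2^{1-k}G_h$, and on it $\zeta_k=(1-1/h)\varphi_k$. The leading term therefore equals
$$
-\frac{2^{k-1}s\alpha}{n}\int(1-h)\varphi_k^TG_h^{-1}\varphi_k\,e\ \ge\ \frac{s\alpha m_k}{8n}.
$$
In every case the leading term is nonrandom and at least $c\Lambda$. ∎

### 6.5 Proof of Theorem 3

*Part 1.* Substituting the listed dimensions in Theorem 2 gives the upper bounds and the efficiency statement.

Conversely, for DR and LMR the constraint $m_k\le n$ gives $\Lambda\ge n^{-\sigma_k}$. For MR, an index with $\gamma_k>1$ has $\sigma_k>1/2$ and can be ignored. If $\gamma_k\le1$, then
$$
2m_k^{-\gamma_k}\Big(s_k+\frac{S_{k-1}m_k}n\Big)\ge m_k^{-\gamma_k}\Big(s_k+\frac{S_km_k}n\Big)\ge s_k^{1-\gamma_k}\Big(\frac{S_k}n\Big)^{\gamma_k}=n^{-\sigma_k}.
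$$
The number $D_n^0$ in Theorem 2 is the same for all folds, so it survives cross-fitting. This bounds the exponent by $\min_k\sigma_k$ whenever that minimum is below $1/2$. The bound $1/2$ follows from part 2.

*Part 2.* The term $n^{-1/2}$ is the usual two-point bound in the submodel where $Y$ is an independent random sign with unknown mean.

For the other term, fix $k$ and take every $\hat h_i=1/2$. We use cellwise mixtures, as in Robins et al. (2009), and make them agree by matching moments. Zeng et al. (2024) match moments for discrete confounders, and Hou and Li (2026) give related rough-design lower bounds for pointwise treatment effects. In this argument $n$ may be taken to be the total sample size.

Put $d=d_k$, $s=s_k$ and $q=\lceil\sqrt{\log n}\rceil$. Let $T$ be the least multiple of $2^{d-1}$ for which $N=T^d\ge n^{1+2/q}$.

*The cells.* Regard $[0,1)^d$ as a torus, and cut its last coordinate into $T$ equal slabs. Assign to each slab a vector $v\in\{0,1/2\}^{d-1}\times\{0\}$, using all such vectors equally often. Cut that slab along the hyperplanes $Tx_i+v_i\in\mathbb Z$. This gives $N$ cells of equal volume.

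Let $\chi$ be a smooth function of period one that vanishes near the integers and satisfies $\chi(t)+\chi(t+1/2)=1$. On each slab put $\Psi(x)=\prod_{i\le d}\chi(Tx_i+v_i)$.

Give the cells independent uniform phases $\Theta_I\in[0,2\pi)$. On cell $I$ put $\vartheta(x)=4\pi Tx_d+\Theta_I$. For any continuous $2\pi$-periodic function $F$ with mean $\bar F$,
$$
\int_0^1F(\vartheta)\,dx_d=\bar F,\qquad \int_0^1\Psi F(\vartheta)\,dx_d=2^{-d}\bar F.\tag{14}
$$
These identities hold for all phases and all $x_1,\dots,x_{d-1}$. To obtain the second, apply $\chi(t)+\chi(t+1/2)=1$ within each slab, and then again when summing over the vectors $v$.

*The laws.* With $x=\bar L_k$, let $(L_k,A_k)$ have conditional sub-densities
$$
f_1=(1-s)(2+\cos\vartheta)/4\quad\text{for }A_k=1,\qquad f_0=f_1+s\quad\text{for }A_k=0.
$$
By (14), $f_0+f_1$ is a density. It lies in $[1/2,3/2]$, and $|h_k-1/2|\le s$.

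Given $X_k$, let $Y$ have density $(1+3\eta_ky)/2$ on $[-1,1]$, where
$$
\eta_k=\pm\,\alpha A_k\Psi\cos(q\vartheta)/f_1,\qquad \alpha=c(qT)^{-\nu_k}.
$$
Complete the law as in Section 6.4, so that $\eta_i=Y$ for $i>k$.

The function $\eta_k$ vanishes near cell boundaries, and its derivatives of order $r$ are $O(\alpha(qT)^r)$. It therefore lies in the Hölder ball when $c$ is small. Now use (14) and the standard integral
$$
\frac1{2\pi}\int_0^{2\pi}\frac{\cos qt}{2+\cos t}\,dt=\frac{(\sqrt3-2)^q}{\sqrt3}.
$$
They show that $E(\eta_k^*\mid X_{k-1})=\int(2f_1+s)\eta_k^*\,dl_k$ is the constant
$$
\theta_\pm=\pm\frac{4\cdot2^{-d}s\alpha(\sqrt3-2)^q}{\sqrt3(1-s)}.
$$
All earlier regressions equal this constant. Hence every law constructed belongs to $\mathcal M_n$ and has $\theta=\theta_\pm$. Moreover,
$$
|\theta_\pm|\ge n^{-b_k-\gamma_k}e^{-C\sqrt{\log n}}.
$$

*The mixtures.* Up to a factor that does not involve the sign or the phases, one observation has density
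$$
f_{A_k}\pm3\alpha A_kY\Psi\cos(q\vartheta).
$$
Consider a cell with at most $q$ observations, and expand the product of their densities. A term depends on the sign only if it has an odd number of factors $\cos(q\vartheta)$. As functions of $\Theta_I$, these factors produce frequencies that are odd multiples of $q$. The remaining factors, at most $q-1$ in number, each shift the frequency by at most one. Such a term therefore integrates to zero over $\Theta_I$.

The two mixture densities thus coincide on the event that no cell has more than $q$ observations. The complement has probability at most
$$
N(2n/N)^{q+1}\le2^{q+1}/n\to0.
$$
So the total variation distance between the mixtures tends to zero. Every estimator then errs by at least $|\theta_\pm|$ with probability at least $1/2-o(1)$ under one of the laws. ∎

### 6.6 Proof of Theorem 4

Since $Y$ is affine in $L_3$, every candidate fit at time 3 gives $\hat\eta_3=R_3=Q_3=Y$ on the Gram event. We may therefore work with $K=2$.

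Let $p_J(x)=6t^2-6t+1$, where $t$ is the fractional part of $2^Jx$. This function is orthogonal to all functions that are affine on each dyadic interval of length $2^{-J}$. Its Fourier series is $6\pi^{-2}\sum_{r\ge1}r^{-2}\cos(2\pi r2^Jx)$. Hence
$$
\int_0^1p_Jw_\nu=c'_\nu2^{-J\nu},\qquad c'_\nu>0.\tag{15}
$$
Together with Hölder continuity, this shows that the $L_2$ approximation error of $\eta_2$ with $m$ terms has exact order $m^{-1/8}$. That of $h_1$ has exact order $m^{-1/18}$, because $h_1$ is a bi-Lipschitz function of $w_{1/18}$.

*Step 1: the fits and their dimensions.* The statements in this step hold with probability tending to one, simultaneously over candidate levels and cross-validation subsamples.

By Section 6.2, the least squares fits of $Y$ are uniformly bounded. The fit $\hat h_1$ consists of cell frequencies, so it is also a least squares fit. Bernstein's inequality keeps it bounded away from zero.

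For $h_2=1/2$, consider the logistic log-likelihood on one cell, divided by the expected cell count and written in rescaled coordinates. Its gradient at zero is $O(\sqrt{m\log n/n})$ by Bernstein's inequality. By (7), it is uniformly strongly concave on the unit ball. The maximizer therefore exists, and the fitted logit is uniformly $o(1)$. The score equation and (7) then show that the population and empirical $L_2$ errors both have the order of $|\mathbb P_n[\phi(A_2-1/2)]|$.

Consequently, in each of the regressions for $h_1$, $h_2$ and $\eta_2$, the squared $L_2$ error has exact order
$$
\|f-f_m\|^2+|\mathbb P_n[\phi(U-f_m)]|^2.
$$
Here $U$ is the response, $f$ is its regression function and $f_m$ is the population fit. Each response has conditional variance bounded below. By Lemma A.1, the second term has mean of order $m/n$ and variance $O(m/n^2)$. Summing Chebyshev's inequality over dyadic levels shows that it has order $m/n$ whenever $m\ge\log n$. By Markov's inequality it is $O(\log^2n/n)$ at the remaining levels.

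Let $\mathcal E(m)$ be this squared error averaged over cross-validation folds. Apply Bernstein's inequality to the bounded excess loss, conditionally on each fitting subsample. The cross-validation criterion, less the empirical loss of $f$, then differs from $\mathcal E(m)$ by at most $\mathcal E(m)/2+C\log n/n$. The selected dimension therefore satisfies
$$
\mathcal E(\hat m)\le3\min_m\mathcal E(m)+C\log n/n.
$$

Let $M$ be the number of cells for $h_1$, and let $2^{-J}$ be the cell width for $\eta_2$. Under either rule in the theorem we conclude that
$$
M\asymp n^{9/10},\qquad m_2\asymp4^J\asymp n^{4/5},
$$
and that $\hat h_2$ has $O(n^{1/11})$ terms. We may thus take $s_1=n^{-1/20}$, $s_2=n^{-5/11}$ and $a_2=n^{-1/10}$.

In the next two steps we fix dimensions in these ranges, with $m_1\le n/\log^2n$ arbitrary.

*Step 2: the mean of $\omega_1$.* Let $N_{aI}$ count the observations with $A_1=a$ and $L_1$ in cell $I$. Since $\Pi_1$ reproduces constants,
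$$
\mathbb P_n\omega_1=\ell_1(1)=1-P\hat\rho_1=\frac12-\frac1{2M}\sum_I\frac{N_{0I}}{N_{1I}}.
$$
Write $N_{1I}=\frac n{2M}(1+x_I)$ and $N_{0I}=\frac n{2M}(\pi_I+y_I)$, where $\pi_I$ is the cell mean of $1+w_{1/18}$. The $\pi_I$ average to one. By Bernstein's inequality, the centered variables $x_I,y_I$ are uniformly $o_p(1)$. Hence, uniformly in $I$,
$$
\frac{N_{0I}}{N_{1I}}=\pi_I+(y_I-\pi_Ix_I)-x_Iy_I+\{1+o_p(1)\}\pi_Ix_I^2.
$$
The average of the linear terms is $O_p(n^{-1/2})$. Lemma A.1 gives
$$
\frac1M\sum_Ix_Iy_I=O_p(n^{-1/2}),\qquad \frac1M\sum_I\pi_Ix_I^2=\frac{2M}n+O_p(n^{-1/2}).
$$
Therefore
$$
\mathbb P_n\omega_1=-\frac Mn\{1+o_p(1)\}.\tag{16}
$$

*Step 3: the drift.* We have $B_1=0$ and $\|\omega_1\|_n=O_p(n^{-1/20})$. Apply (5) and (11), and replace $\hat G_2$ by $G_2$ using (7) and (8). This gives
$$
D=\mathbb P_n[\omega_1\zeta_2]^TG_2^{-1}\mathbb P_n[\phi_2e_2]+O_p\big(n^{-9/20}\sqrt{\log n}\big).
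$$
The vector $\omega_1$ vanishes where $A_1=0$, so only the block $\bar A_2=(1,1)$ contributes. On that block the design is uniform and $G_2=I/4$. The residual $e_2$ is a function of $L_2$ alone, orthogonal to the piecewise affine functions. Thus $\zeta_2$ and $\phi_2e_2$ are both centered given $X_1$ when $A_1=1$.

Apply Lemma A.1 conditionally on $\mathcal F_1$. Its covariance condition follows from (7) with $\Xi=E(\phi_2\phi_2^T\mid X_1)$. For the orthonormal piecewise affine basis,
$$
|\varphi_2|^2=4^J\{3+2p_J(L_1)+2p_J(L_2)\}.
$$
On the contributing block, $\zeta_2=-\varphi_2$ when $A_2=1$. By (15), on $A_1=1$,
$$
E(\zeta_2^TG_2^{-1}\phi_2e_2\mid X_1)=-2\int_0^1|\varphi_2|^2e_2\,dl_2=-c'_{1/4}\,4^{J+1}2^{-J/4}.
$$
This does not depend on $L_1$. Combining it with (16) gives
$$
D=c'_{1/4}\,\frac Mn\cdot\frac{4^{J+1}}n\cdot2^{-J/4}\{1+o_p(1)\}+O_p\big(n^{-9/20}\sqrt{\log n}\big).
$$
The leading term is positive and has order $n^{-1/10}n^{-1/5}n^{-1/10}=n^{-2/5}$. This proves the theorem under the first rule.

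Under cross-validation, Step 1 leaves a bounded number of possible pairs $(M,J)$, and the quantity in (16) depends only on $M$. There are $O(\log^2n)$ possible choices for the dimensions of $\hat\eta_1$ and $\hat h_2$. On the events of Step 1, every remainder in Step 3 was bounded either deterministically or through a second moment. A union bound therefore makes the expansion hold for all these choices at once, with remainder $O_p(n^{-9/20}\log^Cn)=o_p(n^{-2/5})$. In particular it holds for the selected dimensions. ∎
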